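\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\vt}{\vartheta}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\textbf{A Short Proof of the Likelihood Asymptotics\\ for Weighted Fuzzy $C$-Means}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Zhu and Zhang turned the weighted fuzzy $c$-means (WFCM) loss into a probability density and proved that its maximum likelihood estimator is strongly consistent and asymptotically normal. Their proof relies on fractional-power expansions at the cluster centers.

We give an elementary proof without these expansions. Differentiating the classical membership identity bounds the required derivatives on the whole sample space at once. It also identifies the fuzziness parameter, because the corresponding derivative is a negative entropy. A single uniform law then yields both consistency and normality. The estimator need not obey a center-separation constraint.

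The same estimates give the accompanying theorem on importance-sampling fits, including its application to defensive proposals, with no chaining argument.
\end{abstract}

\section{Introduction}

Fuzzy $c$-means (FCM) describes overlapping groups by giving every observation a graded membership in every cluster \citep{bezdek}. To attach uncertainty statements to such a fit, \citet{wzz} weighted the clusters and used the resulting loss as the energy of a density. Their main result is that the maximum likelihood estimator (MLE) of the scale, weights, centers and fuzziness parameter $m$ is strongly consistent and asymptotically normal. They also transferred this result to numerical fits.

The difficulty lies at the centers, where the energy involves fractional powers of the distance $r$ to the center. With $q=2/(m-1)$, the original proof identifies $m$ from a term of order $r^{2+q}$, and it proves that the information is nonsingular using a term of order $r^{2+q}\log r$. Derivatives are bounded separately near the centers, on bounded sets and in the tails. We know of no other proof.

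\subsection{Our Contributions}

We prove Theorems 1--3 of \citet{wzz} in full. The only limit theorems used are dominated convergence, the strong law of large numbers and the central limit theorem, the last in Lindeberg's form for numerical fits. There are three simplifications.

First, the membership identity \eqref{eq:key} replaces the local expansions. Differentiating it twice expresses the gradient and Hessian of the energy through a mean and a variance over the clusters, and these are bounded without dividing the sample space. The $m$-derivative of the log-energy is $\sum_ju_j\log u_j<0$, where the $u_j$ are the memberships. This sign disposes of $m$ in both identifiability and nonsingularity.

Second, consistency and normality share one argument. We apply a uniform law only to the Hessian, and we never evaluate a Hessian at a center. The resulting inequality \eqref{eq:basic} bounds the estimation error by a multiple of the average score. Consistency is then immediate, and normality takes a few more lines.

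Third, for numerical fits we need the Monte Carlo rate at only one parameter value. Chebyshev's inequality therefore replaces the third derivatives, H\"older envelopes and chaining previously used for defensive proposals.

\subsection{Organization}

Section~\ref{sec:notation} introduces the density, Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:discussion} comments on their scope. Appendices~\ref{app:cons} and~\ref{app:norm} contain the complete proof of the main result. Appendix~\ref{app:lit} credits the ideas taken from earlier work, and Appendix~\ref{app:approx} treats numerical fits.

\section{Notation and Preliminaries}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and operator norms. Fix $k\ge2$ and $d\ge1$. A parameter $\theta=(\sigma,w,V,m)$ consists of a scale $\sigma>0$, positive weights $w_1,\dots,w_k$ summing to one, centers $V=(v_1,\dots,v_k)$ in $\mathbb R^d$, and $m>1$. Put $t=m-1$, $a_j=w_j/\sigma^2$ and $d_j=\|x-v_j\|$. The $a_j$ determine the scale and weights smoothly:
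\begin{equation}\label{eq:a}
\sigma^{-2}=\textstyle\sum_ja_j,\qquad w_j=\sigma^2a_j.
\end{equation}
The WFCM energy, kernel and density are
\[
E_\theta(x)=\Bigl\{\sum_{j=1}^k(a_jd_j^2)^{-1/t}\Bigr\}^{-t},\qquad
g_\theta=e^{-E_\theta},\qquad f_\theta=g_\theta/Z(\theta),
\]
where $Z(\theta)=\int g_\theta(x)\,dx$ and $E_\theta(v_j)=0$. Comparing the sum with its largest term gives
\begin{equation}\label{eq:sandwich}
k^{-t}\min_ja_jd_j^2\le E_\theta(x)\le\min_ja_jd_j^2.
\end{equation}
Hence $E$ is jointly continuous and vanishes exactly at the centers.

Away from the centers, the memberships $u_j=\{E/(a_jd_j^2)\}^{1/t}$ lie in $(0,1)$ and satisfy
\begin{equation}\label{eq:key}
E=a_jd_j^2\,u_j^{\,t}\quad\text{for every }j,\qquad \sum_ju_j=1.
\end{equation}
If the centers are distinct and $x\to v_j$, then $E\to0$, so $u_l\to0$ for $l\ne j$ and $u_j\to1$.

\section{Theory}\label{sec:theory}

\paragraph{Model and parameter space.}
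Let $\Theta_\delta$ be the compact set of parameters with
\[
\sigma\in[\sigma_{\min},\sigma_{\max}],\quad w_j\ge\varepsilon_w,\quad v_j\in\mathcal V,\quad
\min_{j\ne l}\|v_j-v_l\|\ge\delta,\quad m\in[m_{\min},m_{\max}],
\]
where $\sigma_{\min}>0$, $\varepsilon_w>0$, $m_{\min}>1$, $\delta\ge0$, and $\mathcal V\subset\mathbb R^d$ is compact. Throughout, $X_1,X_2,\dots$ are i.i.d.\ with density $f_{\theta_0}$, and $\theta_0\in\Theta_\delta$ has distinct centers. Distinctness is automatic in the case $\delta>0$ considered by \citet{wzz}. We write $P$ for integration against $f_{\theta_0}$ and $P_n$ for the sample average.

Derivatives are taken in the free coordinates $\vt=(\sigma,w_1,\dots,w_{k-1},\operatorname{vec}V,m)$. The map $\theta=T(\vt)$ is affine, and we put $\Xi=T^{-1}(\Theta_\delta)$. An MLE $\hat\theta_n=T(\hat\vt_n)$ is any measurable minimizer over $\Xi$ of
\[
Q_n(\vt)=P_nE_\vt+\log Z(\vt).
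\]
A permutation $\pi$ of the labels acts on weights and centers together, and leaves $\Theta_\delta$ and $E$ unchanged. \emph{Label matching} replaces $\theta$ by a relabeling nearest to $\theta_0$. Matched parameters form the compact set
\[
\Xi_0=\{\vt\in\Xi:\|T(\vt)-\theta_0\|=\min_\pi\|\pi T(\vt)-\theta_0\|\},
\]
in which the only relabeling of $\vt_0$ is $\vt_0$ itself.

\begin{theorem}[Consistency]\label{thm:cons}
Almost surely, $\min_\pi\|\pi\hat\theta_n-\theta_0\|\to0$.
\end{theorem}

\begin{theorem}[Asymptotic normality]\label{thm:norm}
The matrix $I=\Var_{\theta_0}\{\nabla E_{\vt_0}(X)\}$ is positive definite. If $\vt_0$ is an interior point of $\Xi$, then after label matching
\[
\sqrt n(\hat\vt_n-\vt_0)\xrightarrow{d}\mathcal N(0,I^{-1}),\qquad
\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N\{0,(DT)I^{-1}(DT)^{\mathsf T}\},
\]
where $DT$ is the Jacobian of $T$.
\end{theorem}

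\paragraph{Numerical fits.}
Given the data $\mathcal D_n=(X_1,\dots,X_n)$, let $Y_1,\dots,Y_{M_n}$ be i.i.d.\ from a positive density $\hat p_n$ that may depend on $\mathcal D_n$. Assume $M_n\to\infty$, and set
\[
\widehat Z_n(\vt)=\frac1{M_n}\sum_{i=1}^{M_n}\frac{g_\vt(Y_i)}{\hat p_n(Y_i)},\qquad
\widehat Q_n(\vt)=P_nE_\vt+\log\widehat Z_n(\vt).
\]
Let $\mathcal G_n\subset[m_{\min},m_{\max}]$ be a grid that comes within $h_n$ of every point of this interval, and let $\Xi_{h_n}=\{\vt\in\Xi:m\in\mathcal G_n\}$. A numerical fit $\tilde\vt_n\in\Xi_{h_n}$ has optimization gap $r_n=\widehat Q_n(\tilde\vt_n)-\inf_{\Xi_{h_n}}\widehat Q_n$. We use two conditions.
\begin{itemize}
\item[(U$'$)] For $s=0,1,2$, $\sup_\Xi\|\nabla^s(\widehat Z_n-Z)\|=o_p(1)$. For $s=0,1$, $\nabla^s(\widehat Z_n-Z)(\hat\vt_n)=O_p(M_n^{-1/2})$.
\item[(MC)] With $\xi_{ni}=\nabla f_{\vt_0}(Y_i)/\hat p_n(Y_i)$, there is a nonrandom matrix $\Omega_*$ such that, for all $\eta>0$,
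\[
\mathbb E(\xi_{n1}\xi_{n1}^{\mathsf T}\mid\mathcal D_n)\xrightarrow{p}\Omega_*,\qquad
\mathbb E\bigl(\|\xi_{n1}\|^2\,1\{\|\xi_{n1}\|>\eta\sqrt{M_n}\}\mid\mathcal D_n\bigr)\xrightarrow{p}0.
\]
\end{itemize}
Condition (MC) is that of \citet{wzz}. Their condition (U) requires all three suprema to be $O_p(M_n^{-1/2})$, so it implies (U$'$).

\begin{theorem}[Approximation transfer]\label{thm:approx}
Let $\vt_0$ be interior, and assume \textup{(U$'$)}, $h_n\to0$ and $r_n=o_p(1)$. After label matching, $\tilde\vt_n\xrightarrow{p}\vt_0$ and
\begin{equation}\label{eq:rate}
\|\tilde\vt_n-\hat\vt_n\|=O_p(M_n^{-1/2}+h_n+r_n^{1/2}).
\end{equation}
Suppose further that $h_n=o(n^{-1/2})$ and $r_n=o_p(n^{-1})$. If $M_n/n\to\infty$, then $\tilde\vt_n$ has the limit law of Theorem~\ref{thm:norm}. If $n/M_n\to\rho\in[0,\infty)$ and \textup{(MC)} holds, then
\begin{equation}\label{eq:mcclt}
\sqrt n(\tilde\vt_n-\vt_0)\xrightarrow{d}\mathcal N\{0,I^{-1}(I+\rho\Omega_*)I^{-1}\}.
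\end{equation}
\end{theorem}

\begin{proposition}[Defensive proposals]\label{prop:def}
If $\hat p_n\ge\alpha p_0$ almost surely for a fixed $\alpha>0$ and a fixed Student $t$ density $p_0$, then \textup{(U$'$)} holds.
\end{proposition}

\section{Discussion}\label{sec:discussion}

Only the true centers have to be distinct in our proof, which is why $\delta=0$ is allowed. This case is of practical interest, since the fits reported by \citet{wzz} do not enforce separation. If $m$ is known, the proof applies with that coordinate deleted, and the covariance is the inverse of the remaining block of $I$.

Proposition~\ref{prop:def} supplies what Theorem~\ref{thm:approx} needs. It does not recover the uniform rate (U) that \citet{wzz} obtain for the same proposals in an auxiliary lemma. As in their theorems, $k$ and $d$ are fixed and the accuracy of the optimizer is a hypothesis.

\clearpage
\appendix
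\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{Proof for Consistency}\label{app:cons}

Fix a compact convex neighborhood $\mathcal K$ of $\Xi$ on which $\sigma$, $t$ and all $k$ weights are positive. Constants $c,C>0$ are uniform in $\vt\in\mathcal K$ and $x\in\mathbb R^d$. All estimators are label matched.

Hessians, and suprema involving them, are taken only where no center equals a point at which $E$ is evaluated. By continuity, such suprema can be restricted to a countable dense set of parameters, so they are measurable. The following form of the mean value inequality lets us ignore the omitted sets $\{\vt:v_j=x\}$.
\begin{itemize}
\item[(MV)] If $F$ is $C^1$ on a convex set with nonempty interior, and $C^2$ off finitely many proper affine subspaces, then $\nabla F$ is Lipschitz with constant $\sup\|\nabla^2F\|$.
\end{itemize}
Indeed, a segment that starts outside the subspaces meets each at most once, so the usual inequality applies piece by piece. Such starting points are dense.

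\paragraph{Derivatives of the energy.}
Dots denote derivatives along a line in the free coordinates with unit direction $e$, with $x$ held fixed.

\begin{lemma}\label{lem:deriv}
For every $x$, the map $\vt\mapsto E_\vt(x)$ is $C^1$, and
\begin{equation}\label{eq:bounds}
\|\nabla E\|^2\le CE(1+E),\qquad\|\nabla^2E\|\le C(1+E).
\end{equation}
Away from the centers,
\begin{equation}\label{eq:first}
\frac{\dot E}{E}=\sum_ju_j\Bigl\{\frac{\dot a_j}{a_j}-\frac{2\dot v_j^{\mathsf T}(x-v_j)}{d_j^2}+\dot m\log u_j\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Away from the centers everything is smooth. Put $\ell_j=\log(a_jd_j^2)$, let $b_j=\dot\ell_j+\dot m\log u_j$ be the expression in braces, and let $\bar b=\sum_ju_jb_j$. Logarithmic differentiation of \eqref{eq:key} gives
\[
\dot E/E=b_j+t\,\dot u_j/u_j.
\]
Average with the weights $u_j$ and use $\sum_j\dot u_j=0$. This gives $\dot E=E\bar b$, which is \eqref{eq:first}, and then $\dot u_j=u_j(\bar b-b_j)/t$. Since $\sum_ju_j\dot b_j=\sum_ju_j\ddot\ell_j$, a second differentiation gives
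\[
\ddot E/E=\bar b^2+\sum_ju_j\ddot\ell_j-\frac1t\Bigl(\sum_ju_jb_j^2-\bar b^2\Bigr).
\]
Now $\dot\ell_j^2+|\ddot\ell_j|\le C(1+d_j^{-2})$ and $u_j\log^2u_j\le1$, while $Ed_j^{-2}\le a_j$ by \eqref{eq:key}. Therefore
\[
E\bar b^2\le E\sum_ju_j\bigl(b_j^2+|\ddot\ell_j|\bigr)\le C(1+E).
\]
As $e$ is arbitrary, \eqref{eq:bounds} follows. If a center of $\vt$ equals $x$, then $0\le E_{\vt'}(x)\le C\|\vt'-\vt\|^2$ by \eqref{eq:sandwich}. The gradient at $\vt$ thus exists and is zero, and the first bound in \eqref{eq:bounds} makes it continuous there.
\end{proof}

\paragraph{The population criterion.}
By \eqref{eq:sandwich}, $c\|x\|^2-C\le E\le C(1+\|x\|^2)$. So \eqref{eq:bounds} bounds $E$ and its first two derivatives by $C(1+\|x\|^2)$, and $g$ and its first two derivatives by a function $\Gamma(x)=Ce^{-c\|x\|^2}$. By (MV), the same envelopes bound the difference quotients of the gradients. At any fixed parameter, $E$ is smooth for all but at most $k$ values of $x$. Dominated convergence therefore shows that $Z$ and
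\[
Q(\vt)=PE_\vt+\log Z(\vt)
\]
are $C^2$, with derivatives taken under the integral. At $\vt_0$ this gives $\nabla\log Z=-P\nabla E$ and $\nabla^2\log Z=I-P\nabla^2E$. Hence
\begin{equation}\label{eq:Q}
\nabla Q(\vt_0)=0,\qquad\nabla^2Q(\vt_0)=I.
\end{equation}

\begin{lemma}\label{lem:growth}
The matrix $I$ is positive definite, and there is $\kappa>0$ such that $Q(\vt)-Q(\vt_0)\ge\kappa\|\vt-\vt_0\|^2$ for all $\vt\in\Xi_0$.
\end{lemma}

\begin{proof}
\emph{Information.} Suppose that $e^{\mathsf T}Ie=0$ for a unit vector $e$. At $\vt_0$, the function $x\mapsto\dot E(x)$ is then constant almost everywhere. It is continuous off the centers and tends to zero at them by \eqref{eq:bounds}. So the sum in \eqref{eq:first} vanishes identically. As $x\to v_j$, we have $u_j\to1$ and all other summands tend to zero, which leaves
\[
\dot a_j/a_j-2\dot v_j^{\mathsf T}(x-v_j)/d_j^2\longrightarrow0.
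\]
If $\dot v_j\ne0$, this expression equals $\dot a_j/a_j-2/s$ at $x=v_j+s\dot v_j$ and is unbounded as $s\downarrow0$. Thus $\dot v_j=0$, and then $\dot a_j=0$, for every $j$. What remains of \eqref{eq:first} is $\dot m\sum_ju_j\log u_j=0$, so $\dot m=0$. By \eqref{eq:a}, $e=0$, a contradiction.

\emph{Identifiability.} The difference $Q(\vt)-Q(\vt_0)$ is a Kullback--Leibler divergence. It is positive unless the continuous function $E_\vt-E_{\vt_0}$ is constant. In that case the energies are equal, since both have minimum zero. They then have the same $k$ zeros, so the centers agree after relabeling. By \eqref{eq:key}, $E/d_j^2\to a_j$ as $x\to v_j$, so the $a_j$ agree, and so do $\sigma$ and $w$. Finally, \eqref{eq:first} gives $\partial_m\log E=\sum_ju_j\log u_j<0$ off the centers, so the values of $m$ agree. Hence $Q>Q(\vt_0)$ on $\Xi_0\setminus\{\vt_0\}$.

The quadratic bound holds near $\vt_0$ by \eqref{eq:Q} and Taylor's formula, and on the rest of $\Xi_0$ by compactness.
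\end{proof}

\paragraph{One uniform law.}
Write $H_\vt=\nabla^2E_\vt$.

\begin{lemma}\label{lem:ulln}
The gradient of $Q_n-Q$ is $\epsilon_n$-Lipschitz on $\mathcal K$, where $\epsilon_n\to0$ almost surely.
\end{lemma}

\begin{proof}
Since $Q_n-Q=(P_n-P)E_\vt$, (MV) lets us take $\epsilon_n=\sup_{\mathcal K}\|(P_n-P)H_\vt\|$. For fixed $\vt$, let $\omega(x)$ be the supremum of $\|H_{\vt'}(x)-H_\vt(x)\|$ over the $\vt'\in\mathcal K$ in an open ball about $\vt$. As the ball shrinks, $\omega(x)\to0$ for every $x$ other than the centers of $\vt$, so $P\omega\to0$ by dominated convergence. Given $\eta>0$, cover $\mathcal K$ by finitely many such balls, about points $\vt_l$ and with $P\omega_l<\eta$. Almost surely no observation is a center of any $\vt_l$, and
\begin{equation}\label{eq:cover}
\sup_{\mathcal K}\|(P_n-P)H_\vt\|\le\max_l\bigl\{\|(P_n-P)H_{\vt_l}\|+P_n\omega_l+P\omega_l\bigr\}.
\end{equation}
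By the strong law, the right side has a limit below $2\eta$. Let $\eta\downarrow0$ along a sequence.
\end{proof}

\paragraph{Completion of Theorem~\ref{thm:cons}.}
The gradient of $Q_n-Q$ at $\vt_0$ is $S_n=(P_n-P)\nabla E_{\vt_0}$. Lemmas~\ref{lem:growth} and~\ref{lem:ulln} give, for every $\vt\in\Xi_0$,
\begin{equation}\label{eq:basic}
Q_n(\vt)-Q_n(\vt_0)\ge(\kappa-\epsilon_n)\|\vt-\vt_0\|^2-\|S_n\|\,\|\vt-\vt_0\|.
\end{equation}
The left side is at most zero at $\hat\vt_n$. Thus, almost surely for all large $n$,
\begin{equation}\label{eq:error}
\|\hat\vt_n-\vt_0\|\le2\|S_n\|/\kappa,
\end{equation}
and $S_n\to0$ by the strong law. No step required $\vt_0$ to be interior to $\Xi$. \qed

\section{Proof for Asymptotic Normality}\label{app:norm}

Since $Q$ is $C^2$, equation \eqref{eq:Q} and Lemma~\ref{lem:ulln} show that any $\vt_n,\vt_n'\xrightarrow{p}\vt_0$ satisfy
\begin{equation}\label{eq:linear}
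\nabla Q_n(\vt_n')-\nabla Q_n(\vt_n)=I(\vt_n'-\vt_n)+o_p(1)\|\vt_n'-\vt_n\|.
\end{equation}

\paragraph{Completion of Theorem~\ref{thm:norm}.}
Lemma~\ref{lem:growth} gives $I>0$. The central limit theorem gives $\sqrt nS_n\xrightarrow{d}\mathcal N(0,I)$, so $\hat\vt_n-\vt_0=O_p(n^{-1/2})$ by \eqref{eq:error}. Because $\vt_0$ is interior, $\nabla Q_n(\hat\vt_n)=0$ for all large $n$, almost surely. Also $\nabla Q_n(\vt_0)=S_n$. Hence \eqref{eq:linear} yields
\[
\sqrt n(\hat\vt_n-\vt_0)=-I^{-1}\sqrt nS_n+o_p(1)\xrightarrow{d}\mathcal N(0,I^{-1}).
\]
Applying the affine map $T$ gives the second limit. \qed

\section{Related Literature}\label{app:lit}

The model and the three theorems are due to \citet{wzz}. Although none of their lemmas is invoked, we keep several of their ideas. In both halves of Lemma~\ref{lem:growth}, we follow them in recovering first $v_j$ and then $a_j$ from the behavior of the energy at its zeros. We also keep their rounding of $m$ to the grid, and their use of conditional characteristic functions to combine sampling and simulation error.

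Identity \eqref{eq:key} is the optimality condition for FCM memberships \citep{bezdek}, and monotonicity in $m$ is the classical monotonicity of $\ell^p$ norms in $p$. \citet{is} used the gradient and Hessian of a reduced FCM criterion to test local optimality. Limit laws for minimizers of the $k$-means and FCM losses were obtained by \citet{pollard} and \citet{yang}. Those estimators involve no normalizing constant and do not estimate $m$.

The probabilistic devices are standard. Lemma~\ref{lem:ulln} uses the finite-cover proof of the uniform law for integrands that are almost surely continuous at each parameter; see \citet{tauchen} and \citet[Lemma~2.4]{nm}. \citet{mbm} use uniform convergence of Hessians to transfer properties of a nonconvex risk to its sample version. Inequality \eqref{eq:error} is the usual stability bound for a minimizer under quadratic growth \citep{bs}.

Monte Carlo likelihood asymptotics were developed by \citet{geyer}, and covariances of the form \eqref{eq:mcclt} appear in \citet{sg} and \citet{mnpr}. The latter also ask only for uniform convergence of the simulated Hessian, without a rate, but they assume the rate of the estimator. The step \eqref{eq:descent} below is the descent inequality of smooth optimization \citep{nesterov}.

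\section{Theory for the Approximate Likelihood Estimator}\label{app:approx}

Put $\Delta_n=\widehat Q_n-Q_n=\log(\widehat Z_n/Z)$. On $\Xi$, the function $Z$ is bounded away from zero and has two bounded derivatives. The chain rule therefore turns (U$'$) into
\[
\sup_\Xi|\Delta_n|=o_p(1),\qquad\sup_\Xi\|\nabla^2\Delta_n\|=o_p(1),\qquad
\nabla\Delta_n(\hat\vt_n)=O_p(M_n^{-1/2}).
\]
Fix a closed ball $B\subset\Xi$ about $\vt_0$. By (MV), $\nabla\Delta_n$ has Lipschitz constant $o_p(1)$ on $B$. Hence \eqref{eq:linear} also holds for $\widehat Q_n$. Moreover, with probability tending to one, $\nabla\widehat Q_n$ is $L$-Lipschitz on $B$, where $L=1+\sup_B\|\nabla^2Q\|$.

\subsection{Consistency and error transfer}

For $\vt\in\Xi$, let $[\vt]\in\Xi_{h_n}$ be the result of moving $m$ to a grid point within distance $h_n$. Since $\widehat Q_n(\tilde\vt_n)\le\widehat Q_n([\vt_0])+r_n$,
\[
Q_n(\tilde\vt_n)-Q_n(\vt_0)\le h_n\sup_{\mathcal K}\|\nabla Q_n\|+2\sup_\Xi|\Delta_n|+r_n=o_p(1).
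\]
Here the first supremum is $O_p(1)$ by Lemma~\ref{lem:ulln} and $S_n\to0$. Inequality \eqref{eq:basic} now gives $\tilde\vt_n\xrightarrow{p}\vt_0$.

Let $G_n=\nabla\widehat Q_n(\tilde\vt_n)$. Since $\nabla Q_n(\hat\vt_n)=0$ eventually, \eqref{eq:linear} for $\widehat Q_n$ gives
\begin{equation}\label{eq:G}
G_n=O_p(M_n^{-1/2})+I(\tilde\vt_n-\hat\vt_n)+o_p(1)\|\tilde\vt_n-\hat\vt_n\|.
\end{equation}
In particular $G_n=o_p(1)$. With probability tending to one, $B$ therefore contains both $\tilde\vt_n$ and the rounded gradient step $[\tilde\vt_n-G_n/L]=\tilde\vt_n-G_n/L+e_n$, where $\|e_n\|\le h_n$. This step cannot lower $\widehat Q_n$ by more than $r_n$, so
\begin{equation}\label{eq:descent}
-r_n\le G_n^{\mathsf T}\Bigl(e_n-\frac{G_n}L\Bigr)+\frac L2\Bigl\|e_n-\frac{G_n}L\Bigr\|^2
=\frac L2\|e_n\|^2-\frac{\|G_n\|^2}{2L}.
\end{equation}
Thus $G_n=O_p(h_n+r_n^{1/2})$. As $I$ is invertible, \eqref{eq:G} proves \eqref{eq:rate}.

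\subsection{First-order limit}

Let $h_n=o(n^{-1/2})$ and $r_n=o_p(n^{-1})$, so that $G_n=o_p(n^{-1/2})$. If $M_n/n\to\infty$, then \eqref{eq:rate} gives $\tilde\vt_n-\hat\vt_n=o_p(n^{-1/2})$, and the two estimators have the same limit law.

Suppose instead that $n/M_n\to\rho$ and (MC) holds. Then $\tilde\vt_n-\vt_0=O_p(n^{-1/2})$, and \eqref{eq:linear} for $\widehat Q_n$ gives
\[
\sqrt n(\tilde\vt_n-\vt_0)=-I^{-1}\sqrt n\{S_n+\nabla\Delta_n(\vt_0)\}+o_p(1).
\]
Differentiating $e^{\Delta_n(\vt)}=M_n^{-1}\sum_if_\vt(Y_i)/\hat p_n(Y_i)$ shows that
\[
\sqrt n\,\nabla\Delta_n(\vt_0)=e^{-\Delta_n(\vt_0)}\sqrt{n/M_n}\;W_n,\qquad W_n=M_n^{-1/2}\sum_i\xi_{ni}.
\]
The factor multiplying $W_n$ tends to $\sqrt\rho$ in probability. Given $\mathcal D_n$, the $\xi_{ni}$ are i.i.d.\ with mean $\int\nabla f_{\vt_0}=0$. Every subsequence has a further subsequence along which the limits in (MC) hold almost surely for all rational $\eta$. Lindeberg's theorem, applied conditionally along these, gives $\mathbb E(e^{\mathrm iz^{\mathsf T}W_n}\mid\mathcal D_n)\xrightarrow{p}e^{-z^{\mathsf T}\Omega_*z/2}$ for each $z$. Since $S_n$ is a function of $\mathcal D_n$, conditioning and bounded convergence give
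\[
\mathbb E\,e^{\mathrm iy^{\mathsf T}\sqrt nS_n+\mathrm iz^{\mathsf T}W_n}\longrightarrow e^{-y^{\mathsf T}Iy/2-z^{\mathsf T}\Omega_*z/2}.
\]
So $\sqrt nS_n$ and $W_n$ converge jointly to independent normal vectors. This proves \eqref{eq:mcclt} and completes Theorem~\ref{thm:approx}. \qed

\subsection{Defensive proposals}

\begin{proof}[Proof of Proposition~\ref{prop:def}]
Let $\mu$ be Lebesgue measure and $\mu_n\phi=M_n^{-1}\sum_i\phi(Y_i)/\hat p_n(Y_i)$. For any function with $|\phi|\le2\Gamma$, even one depending on $\mathcal D_n$, the average $\mu_n\phi$ is conditionally unbiased for $\mu\phi$, and
\[
\mathbb E\{(\mu_n\phi-\mu\phi)^2\mid\mathcal D_n\}\le\frac4{\alpha M_n}\int\frac{\Gamma^2}{p_0}.
\]
The integral is finite because $1/p_0$ grows polynomially. Chebyshev's inequality gives $\mu_n\phi-\mu\phi=O_p(M_n^{-1/2})$. Taking $\phi$ to be $g_{\hat\vt_n}$ or a component of $\nabla g_{\hat\vt_n}$ proves the second part of (U$'$).

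For the first part, note that the cover in \eqref{eq:cover} used only an integrable envelope and continuity off the centers. That inequality therefore holds with $(P_n,P,H_\vt)$ replaced by $(\mu_n,\mu,\nabla^sg_\vt)$ for $s=0,1,2$. Its right side involves finitely many fixed functions bounded by $2\Gamma$, so it converges in probability to a limit below $2\eta$. Since $\eta$ is arbitrary, the suprema in (U$'$) are $o_p(1)$.
\end{proof}

\end{document}
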